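# Constantly Many Hubs or Linearly Many: A Dichotomy for Min-Sum Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many hubs are needed to represent a cluster. The min-sum cost of a finite subset of a metric space is the sum of its pairwise distances. A set of hubs from the same space represents the cluster if routing every pair through its best hub raises this cost by a factor of at most $1+\epsilon$. Naderi, Rezapour and Salavatipour [ESA 2023] based their approximation schemes for Min-Sum $k$-Clustering on the fact that, in graphs of bounded treewidth, the number of hubs need not depend on the size of the cluster.

We characterize the classes of metric spaces with this property and show that there is no intermediate behaviour. In any class, either $O_\epsilon(1)$ hubs suffice for every $\epsilon>0$, or for some $\epsilon>0$ there are $n$-point clusters that need $\Omega(n)$ hubs. Steiner $(1+\epsilon)$-spanners split along the same line. They have $O(n^{2-c})$ edges in the first case, with $c>0$ depending on $\epsilon$ and the class, and need $\Omega(n^2)$ edges for some $\epsilon$ in the second.

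In the first case, the guarantee on the average distance forces worst-case guarantees. Constantly many hubs preserve the diameter, or any given $\ell_p$-norm of the distances. Moreover, $O_\epsilon(\log\log n)$ hubs preserve all symmetric norms at once, which is tight on the line. Such a class also has bounded $\epsilon$-scatter dimension, and hence parameterized approximation schemes for $k$-center, $k$-median, $k$-means and $k$-diameter.

## 1 Introduction

Clustering objectives are commonly divided into two families. Center-based objectives, such as $k$-median, charge each point for its distance to one representative. Pair-wise objectives charge for the distances inside each cluster. Min-Sum $k$-Clustering ($k$-MSC) minimizes their sum, and $k$-diameter minimizes their maximum. Routing all pairs of a cluster through one center turns a pair-wise objective into a center-based one, but can lose a factor of 2.

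Naderi, Rezapour and Salavatipour [16] avoided this loss by allowing several centers per cluster, which they call *hubs*. They obtained constantly many hubs by cutting a tree decomposition into groups, and they reached other metrics through embeddings. Some restriction on the metric is necessary: if all distances equal 1, a hub helps only the pairs that contain it. This raises the question that we answer here.

> *In which metrics can every cluster be represented by a constant number of hubs, and how many hubs are needed in the others?*

We now make the question precise. Let $(X,d)$ be a metric space, finite or infinite. A *cluster* is a finite set $C\subseteq X$ with at least two points. For a finite nonempty set of hubs $H\subseteq X$, put
$$d_H(u,v)=\min_{x\in H}\big(d(u,x)+d(x,v)\big),\qquad D(C)=\sum_{\{u,v\}\subseteq C}d(u,v),\qquad D_H(C)=\sum_{\{u,v\}\subseteq C}d_H(u,v).$$
By the triangle inequality, $d_H$ equals the hub-distance of [16]. Their formal objective discards a small share of the pairs, whereas we keep all of them.

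For a class $\mathcal M$ of metric spaces, let $\mathrm{hub}(n,\epsilon)$ be the least $h$ such that every cluster of at most $n$ points, in every member of $\mathcal M$, has a set $H$ of at most $h$ hubs with $D_H(C)\le(1+\epsilon)D(C)$.

A *Steiner $(1+\epsilon)$-spanner* of $C$ is a finite graph on points of $X$, with edge lengths given by $d$, that joins all $u,v\in C$ by a path of length at most $(1+\epsilon)d(u,v)$. Let $\mathrm{span}(n,\epsilon)$ be the least number of edges that suffices for all clusters of at most $n$ points. Trivially $\mathrm{hub}(n,\epsilon)\le n$ and $\mathrm{span}(n,\epsilon)\le n^2$.

### Related Works

Recent work on $k$-MSC includes a fixed-parameter approximation scheme for general metrics [10] and coresets for doubling metrics [6]. Hubs also appear in distance estimation. Kleinberg, Slivkins and Wexler [11] showed that in doubling metrics, constantly many beacons approximate all but a small fraction of the distances. Path separators give small approximate hub labels in planar and minor-free graphs [18, 2]. For the sum of distances in these particular classes, a constant bound is therefore to be expected.

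Feldmann and Filtser [8] define highway dimension by requiring few hubs for all long pairs in a ball, a condition that already fails for trees. Wang [19] compares hubs inside and outside the space for exact distance labels. Krauthgamer and Petruschka [14] show that if all subsets of a metric have sparse spanners, then the metric has sparse hop-bounded spanners.

Abbasi et al. [1] introduced the $\epsilon$-scatter dimension and showed that a bound on it gives parameterized approximation schemes for center-based clustering. They bounded it for doubling, bounded-treewidth and planar metrics. Bourneuf and Pilipczuk [4] bounded it for minor-free graphs, and Filtser et al. [9] did so at large scales for graphs that exclude a fat minor. Related coresets for furthest neighbors are studied in [4, 12]. Each of these bounds starts from a specific geometric or graph-theoretic hypothesis. We know of no earlier characterization of the metrics with few hubs, and of no earlier gap theorem for hubs or Steiner spanners.

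### Our Results and Techniques

The dividing line is a Ramsey-type condition.

**▶ Definition 1.** An *$r$-biclique of order $n$* consists of points $a_1,\dots,a_n,b_1,\dots,b_n$, not necessarily distinct, with $d(a_i,b_j)\le r$ for all $i,j$. A point $x\in X$ is an *$m$-funnel of length $r'$* for it if there are index sets $I,J$ of size $m$ with $d(a_i,x)+d(x,b_j)\le r'$ for all $i\in I$, $j\in J$.

A class has the *funnel property* if for all $\eta>0$ and $m\ge1$ there is an integer $f(\eta,m)$ such that, in every member and for every $r$, each $r$-biclique of order $f(\eta,m)$ has an $m$-funnel of length $(1+\eta)r$.

The function $f$ may grow arbitrarily fast, so a funnel may serve a vanishing fraction of the pairs. Throughout, hidden constants depend only on $\mathcal M$ and $\epsilon$.

**▶ Theorem 2.** *Let $\mathcal M$ be any class of metric spaces.*

*(i) If $\mathcal M$ has the funnel property, then for every $\epsilon>0$ there is $c>0$ such that $\mathrm{hub}(n,\epsilon)=O(1)$ and $\mathrm{span}(n,\epsilon)=O(n^{2-c})$. The spanner paths have at most two edges.*

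*(ii) Otherwise, there is $\epsilon>0$ such that $\mathrm{hub}(n,\epsilon)=\Omega(n)$ and $\mathrm{span}(n,\epsilon)=\Omega(n^2)$.*

Thus, if $o(n)$ hubs suffice for every $\epsilon$, then $O(1)$ hubs do. If $o(n^2)$ spanner edges suffice for every $\epsilon$, then $O(n^{2-c})$ edges do. These two hypotheses are equivalent, and each implies the following worst-case statements.

View $d$ and $d_H$ as vectors indexed by the pairs of $C$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**▶ Theorem 3.** *Let $\mathcal M$ have the funnel property, let $\epsilon>0$, and let $C$ be a cluster of $n\ge4$ points in a member of $\mathcal M$.*

*(i) For each $p\in[1,\infty]$ there is a set $H$ of $O(1)$ hubs with $\|d_H\|_p\le(1+\epsilon)\|d\|_p$. The bound on $|H|$ does not depend on $p$.*

*(ii) There is a set $H$ of $O(\log\log n)$ hubs with $\|d_H\|\le(1+\epsilon)\|d\|$ for all symmetric norms simultaneously.*

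*The bound in (ii) is tight on the real line for $\epsilon\le1/3$.*

For $p=\infty$, constantly many hubs route *every* pair within $(1+\epsilon)\operatorname{diam}(C)$.

A *$(\rho,\gamma)$-ladder* is a sequence $(x_1,p_1),\dots,(x_\ell,p_\ell)$ of pairs of points with $d(x_i,p_j)\le\rho$ for all $j<i$, and $d(x_i,p_i)>\rho+\gamma$ for all $i$. The *$\epsilon$-scatter dimension* is the greatest length of an $(r,\epsilon r)$-ladder over all $r>0$ [1, 4].

**▶ Theorem 4.** *A class with the funnel property has bounded $\epsilon$-scatter dimension for every $\epsilon>0$. On its finite members, $k$-center, $k$-median, $k$-means and $k$-diameter have $(1+\epsilon)$-approximation algorithms with running time $g(k,\epsilon)\,|X|^{O(1)}$, where $g$ depends on the class. The first three algorithms are randomized.*

**▶ Theorem 5.** *Metrics of bounded doubling dimension, graphs of bounded highway dimension, and edge-weighted graphs excluding a fixed minor have the funnel property. If a class of connected graphs excludes no minor, then the class of its edge-weightings does not.*

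In Section 2, we work at a single distance scale. The main idea is that funnels turn a very long ladder into a long ladder with *half the radius and almost the same gap*. Repeating this contradicts the triangle inequality, so ladders are short. This bounds the depth of a decomposition of any cluster into groups, for which a funnel serving a few points of two groups must serve both groups entirely.

In Section 3, we combine the scales. Section 4 gives the lower bounds, and Section 5 proves Theorem 5. Our constants come from iterating $f$ and are very large. For minor-free graphs, the bound on the scatter dimension in [4] is much better than ours.

Several ingredients come from elsewhere. The greedy sequences in Section 2.2, and the branching on them, follow [3, 1, 7]. Decomposing until a rank stops dropping is familiar from the stable regularity lemma [15]. Lemma 10 uses the density nets of [5]. In spirit, Theorem 2 is a metric relative of the dichotomy between nowhere dense and somewhere dense graph classes [17].

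## 2 Hubs at a Single Scale

In this section and the next, $\mathcal M$ has the funnel property with function $f$, and $X\in\mathcal M$. We assume $\epsilon\in(0,1]$.

### 2.1 Ladders Are Short

**▶ Lemma 6.** *For each $\theta\in(0,1]$ there is $\Lambda(\theta)$, depending only on $\theta$ and $f$, such that for all $\Delta>0$ and $\rho\in[0,\Delta]$, every $(\rho,\theta\Delta)$-ladder has length less than $\Lambda(\theta)$.*

**Proof.** Put $g=\lceil\log_2(4/\theta)\rceil$, $\eta=\theta/(4g+4)$ and $\lambda=\eta\Delta$. We first prove the following.

*Claim.* For every $\ell$ there is $\ell'$, depending only on $\ell,\eta,f$, such that a $(\rho,\gamma)$-ladder of length $\ell'$ with $\rho\le\Delta$ yields a $(\rho',\gamma-2\lambda)$-ladder of length $\ell$ with $\rho'\le(\rho+\lambda)/2$.

Consider a $(\rho,\gamma)$-ladder of length $2f(\eta,m)$. The points $p_i$ of its first half and the points $x_j$ of its second half form a $\rho$-biclique. So there are a point $y$, a set $I$ of $m$ indices in the first half, and a set $J$ of $m$ indices in the second half, such that
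$$\alpha=\max_{i\in I}d(y,p_i)\quad\text{and}\quad\beta=\max_{j\in J}d(y,x_j)\quad\text{satisfy}\quad\alpha+\beta\le\rho+\lambda.$$
We record a triple $(y,q,\sigma)$ and pass to a subladder of length $m$, in one of two ways.

- *Type 1: $\alpha\le\beta$.* Take $\sigma=\alpha$ and $q=p_j$ for some $j\in J$, and keep the indices $I$. Here $d(y,q)\ge d(x_j,p_j)-\beta$.
- *Type 2: $\beta<\alpha$.* Take $\sigma=\beta$ and $q=x_i$ for some $i\in I$, and keep the indices $J$. Here $d(y,q)\ge d(x_i,p_i)-\alpha$.

In both cases $\sigma\le(\rho+\lambda)/2\le\Delta$ and $d(y,q)>\sigma+\gamma-\lambda$. If $(y',q',\sigma')$ is a later record of the same type, then $q'$ has one of the kept indices, so $d(y,q')\le\sigma$.

Choose $\ell'$ large enough to allow $2\ell\lceil1/\eta\rceil$ steps. Then some $\ell$ records have the same type and have their values $\sigma$ in one interval of length $\lambda$. Let $\rho'$ be the largest of these values. The corresponding pairs $(y,q)$, listed from last to first, form a $(\rho',\gamma-2\lambda)$-ladder. This proves the claim.

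Now apply the claim $g$ times to a sufficiently long $(\rho,\theta\Delta)$-ladder. We obtain a $(\rho^*,\gamma^*)$-ladder of length 3 with
$$\rho^*\le2^{-g}\Delta+\lambda\le\theta\Delta/4+\lambda,\qquad\gamma^*=\theta\Delta-2g\lambda=\theta\Delta/2+2\lambda\ge2\rho^*.$$
But in this ladder $\rho^*+\gamma^*<d(x_2,p_2)\le d(x_2,p_1)+d(p_1,x_3)+d(x_3,p_2)\le3\rho^*$, a contradiction. ◀

### 2.2 Groups and Their Hubs

**Hulls.** Fix $r>0$, and put $\Delta=2r$, $\gamma=\epsilon r/7$ and $\hat d=\min\{d,\Delta\}$. For a finite set $S$, let $R(x,S)=\max_{s\in S}\hat d(x,s)$, with $R(x,\emptyset)=-\infty$. Define
$$\mathrm{hull}(S)=\{p\in X:\ \hat d(x,p)\le R(x,S)+\gamma\ \text{ for all }x\in X\}.$$
The hull contains $S$ and is monotone in $S$. A sequence $p_1,\dots,p_\ell$ is *free* if $p_i\notin\mathrm{hull}(\{p_1,\dots,p_{i-1}\})$ for all $i$.

**▶ Lemma 7.** *Every free sequence has length at most $L=1+\lceil28/\epsilon\rceil\,\Lambda(\epsilon/28)$.*

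**Proof.** For each $i\ge2$ there is $x_i$ with $\hat d(x_i,p_i)>\sigma_i+\gamma$, where $\sigma_i=R(x_i,\{p_1,\dots,p_{i-1}\})$. Then $\sigma_i<\Delta$, so $d(x_i,p_j)\le\sigma_i$ for $j<i$. Cover $[0,\Delta]$ by $\lceil28/\epsilon\rceil$ intervals of length $\gamma/2=\epsilon\Delta/28$. The indices whose $\sigma_i$ lie in one interval form a $(\rho,\gamma/2)$-ladder, where $\rho$ is the largest such $\sigma_i$. Apply Lemma 6. ◀

**Thin and Solid Sets.** The *rank* of a finite set is the greatest length of a free sequence in it. Nonempty sets have rank between 1 and $L$. A subset $T$ of a finite set $A$ is *thin in $A$* if $A\not\subseteq\mathrm{hull}(T)$. Subsets of thin sets are thin. We use three more facts.

- **(T1)** If $T$ is thin in $A$, then $T$ has smaller rank than $A$. Indeed, a point of $A\setminus\mathrm{hull}(T)$ extends every free sequence in $T$.
- **(T2)** If $T\subseteq A$ is not thin in $A$, then $R(x,A)\le R(x,T)+\gamma$ for all $x$.
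- **(T3)** If $t+\gamma<\Delta$ and $d(x,a^*)>t+\gamma$ for some $a^*\in A$, then $\{a\in A:d(x,a)\le t\}$ is thin in $A$. Indeed, $x$ witnesses that $a^*$ is outside its hull.

Let $N=f(\epsilon/14,L+1)$. A nonempty finite set is *solid* if it is not a union of at most $2^N$ subsets that are thin in it.

**▶ Lemma 8.** *Let $A$ and $B$ be solid, with $d(a,b)\le r+2\gamma$ for all $a\in A$, $b\in B$. Then one point $x$ satisfies $d(a,x)+d(x,b)\le(1+\epsilon)r$ for all $a\in A$, $b\in B$.*

**Proof.** Choose $a_1,\dots,a_N\in A$ in turn, so that $a_i$ avoids every thin subset of the form $A\cap\mathrm{hull}(S)$ with $S\subseteq\{a_1,\dots,a_{i-1}\}$. This is possible because $A$ is solid. Choose $b_1,\dots,b_N\in B$ in the same way.

These points form an $(r+2\gamma)$-biclique, and $(1+\epsilon/14)(r+2\gamma)\le r+3\gamma$. So there are a point $x$ and index sets $I,J$ of size $L+1$ such that $\alpha=\max_{i\in I}d(x,a_i)$ and $\beta=\max_{j\in J}d(x,b_j)$ satisfy $\alpha+\beta\le r+3\gamma$.

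By Lemma 7, the sequence $(a_i)_{i\in I}$ is not free. Hence for some $i\in I$ we have $a_i\in\mathrm{hull}(S)$, where $S=\{a_j:j\in I,\ j<i\}$. By the choice of $a_i$, the set $T=A\cap\mathrm{hull}(S)$ is not thin in $A$. By (T2),
$$R(x,A)\le R(x,T)+\gamma\le R(x,S)+2\gamma\le\alpha+2\gamma<\Delta.$$
Thus $d(x,a)\le\alpha+2\gamma$ for all $a\in A$. Likewise $d(x,b)\le\beta+2\gamma$ for all $b\in B$. The sum is at most $r+7\gamma=(1+\epsilon)r$. ◀

Call an ordered pair $(u,v)$, possibly with $u=v$, *near* if $d(u,v)\le r$ and *far* otherwise. In the next lemma the failures are measured against the number of far pairs, however small that number is. This is what yields worst-case bounds.

**▶ Lemma 9.** *There is $K$, depending only on $\epsilon$ and $f$, with the following property. For all $r>0$, $\delta\in(0,1]$ and finite nonempty $C\subseteq X$, there is a set $H$ of at most $(2/\delta)^K$ hubs such that*
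$$\#\{(u,v)\in C^2\text{ near}:\ d_H(u,v)>(1+\epsilon)r\}\ \le\ \delta\cdot\#\{(u,v)\in C^2\text{ far}\}.$$

**Proof.** Put $s=\lceil L^2/\delta\rceil$. We build a tree of *groups* with root $C$. Each group $A$ is partitioned into its children and a *residue* $Z_A$.

- If $A$ is not solid, partition it into at most $2^N$ thin subsets. The nonempty ones are its children, and $Z_A=\emptyset$.
- If $A$ is solid, then for $i=1,\dots,s+1$ let $T_i$ be a largest subset of $A\setminus(T_1\cup\dots\cup T_{i-1})$ that is thin in $A$. The nonempty $T_i$ are its children, and $Z_A$ is the rest of $A$.

For solid $A$, write $z_A=|Z_A|$ and $\tau_A=|T_{s+1}|$. Every $T$ that is thin in $A$ satisfies
$$|T\cap Z_A|\le\tau_A\qquad\text{and}\qquad|A\setminus T|\ge|A|-|T_1|\ge z_A+s\tau_A.\tag{1}$$
The first inequality holds because $T\cap Z_A$ was a candidate for $T_{s+1}$. The second holds because $|T|\le|T_1|$ and the sizes $|T_i|$ are nonincreasing.

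By (T1), the tree has at most $L$ levels. Hence the residues partition $C$, each point lies in at most $L$ groups, and there are at most $(2^N+s+1)^L$ groups.

Let $H$ contain one point of $C$, together with the hub of Lemma 8 for each ordered pair of solid groups to which that lemma applies. Then $|H|\le(2/\delta)^K$ for a suitable $K$. A pair counted on the left-hand side lies in $Z_A\times Z_B$ for solid groups $A,B$ to which Lemma 8 does not apply. Fix such $A,B$, and take $a^*\in A$, $b^*\in B$ with $d(a^*,b^*)>r+2\gamma$.

By (T3), the set $T=\{a\in A:d(a,b^*)\le r+\gamma\}$ is thin in $A$. For each $a\in A\setminus T$, again by (T3), the set $\{b\in B:d(a,b)\le r\}$ is thin in $B$. By (1), $Z_A\times Z_B$ therefore contains at most $\tau_Az_B+z_A\tau_B$ near pairs, while $A\times B$ contains at least
$$(z_A+s\tau_A)(z_B+s\tau_B)\ \ge\ s\,(\tau_Az_B+z_A\tau_B)$$
far pairs. Sum over all such $A,B$. Each far pair is counted at most $L^2$ times, and $L^2/s\le\delta$. ◀

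**Proof of Theorem 4.** Lemma 6 with $\Delta=\rho=r$ bounds the $\epsilon$-scatter dimension by $\Lambda(\epsilon)$. Abbasi et al. [1, Theorem 1.8] show that if a class of finite metrics has bounded $\epsilon$-scatter dimension for all $\epsilon$, then choosing $k$ centers to minimize any efficiently computable monotone norm of the connection costs has a randomized $(1+\epsilon)$-approximation in time $g(k,\epsilon)|X|^{O(1)}$. See also [4, Section 1] for this formulation. This covers the first three problems.

For $k$-diameter, we may assume that the optimum is positive. Try each positive distance $r$ in increasing order. Maintain $k$ free sequences $S_1,\dots,S_k$, initially empty, each of diameter at most $r$. If their hulls cover the input points, assign each point to a hull containing it and stop. Otherwise take an uncovered point and branch on the sequence to which it is appended, discarding branches in which a diameter exceeds $r$.

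By Lemma 7 the search tree has at most $k^{kL}$ leaves, and hulls are computable in polynomial time. When $r$ is the optimum, the branch that follows an optimal clustering is never discarded. Finally, let $u,v\in\mathrm{hull}(S_i)$. For $s\in S_i$ we have $\hat d(s,u)\le R(s,S_i)+\gamma\le r+\gamma$. Hence $\hat d(u,v)\le R(u,S_i)+\gamma\le r+2\gamma<\Delta$, and so $d(u,v)\le(1+\epsilon)r$. ◀

## 3 Hubs Across All Scales

We prove the upper bounds with factor $1+O(\epsilon)$, where this $O(\cdot)$ hides an absolute constant. Rescaling $\epsilon$ gives the stated results.

Let $|C|=n$, and let $u,v$ be independent uniform points of $C$. Say that $H$ *handles* $r$ if
$$\Pr[d_H(u,v)>(1+\epsilon)r]\le(1+\epsilon)\Pr[d(u,v)>r].$$
This is preserved when hubs are added. By Lemma 9 with $\delta=\epsilon$, each $r>0$ is handled by $O(1)$ hubs.

Given $M>0$, define *thresholds* $r_j=\epsilon M(1+\epsilon)^j$ for $j\ge0$. If $H$ handles $r_0,\dots,r_J$, then rounding $t$ up to a threshold gives
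$$\Pr[d_H(u,v)>(1+\epsilon)^2t]\le(1+\epsilon)\Pr[d(u,v)>t]\qquad\text{for }\epsilon M\le t\le r_J.\tag{2}$$

### 3.1 Norms of the Distances

**Proof of Theorem 3(i).** For $p=\infty$, apply Lemma 9 with $r=\operatorname{diam}(C)$, so that there are no far pairs.

For $p<\infty$, let $M^p=\mathbb E\,d(u,v)^p$. It suffices to show $(\mathbb E\,d_H(u,v)^p)^{1/p}\le(1+O(\epsilon))M$, since pairs with $u=v$ contribute only to the left side. By averaging, some $x_0\in C$ has $\mathbb E\,d(u,x_0)^p\le M^p$. Let $J=O(1)$ be least with $r_J\ge2M/\epsilon^2$. Choose a set $H$ of $O(1)$ hubs that contains $x_0$ and handles $r_0,\dots,r_J$.

Let $F$ be the event that both $u$ and $v$ are farther than $M/\epsilon$ from $x_0$. Put $Y=\mathbf 1_{F^c}\,d_H(u,v)/(1+\epsilon)^2$. Outside $F$ we have $d_H(u,v)\le d(u,v)+2M/\epsilon$. So for $t\ge r_J$, the event $Y>t$ implies $d(u,v)>t$. Together with (2), this gives $\Pr[Y>t]\le(1+\epsilon)\Pr[d(u,v)>t]$ for all $t\ge\epsilon M$. Therefore
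$$\mathbb E\,Y^p=\int_0^\infty pt^{p-1}\Pr[Y>t]\,dt\le(\epsilon M)^p+(1+\epsilon)M^p\le(1+2\epsilon)M^p.$$

On $F$ we route through $x_0$. Markov's inequality gives $\Pr[d(v,x_0)>M/\epsilon]\le\epsilon^p$. By independence, $\mathbb E[\mathbf 1_F\,d(u,x_0)^p]\le(\epsilon M)^p$, and the same holds for $v$. Minkowski's inequality now yields
$$(\mathbb E\,d_H(u,v)^p)^{1/p}\le(1+\epsilon)^2(1+2\epsilon)M+2\epsilon M.\qquad◀$$

**Proof of Theorem 3(ii).** Take $M$ and $x_0$ as above with $p=1$, and put $q(t)=\Pr[d(u,x_0)>t]\le M/t$. We show that $\{x_0\}$ handles all but $O(\log\log n)$ thresholds.

Only $O(1)$ thresholds lie below $8M/\epsilon^3$. Let $r\ge8M/\epsilon^3$ and $y=q(\epsilon r/2)$, so that $y\le\epsilon^2/4$. If $d(u,v)\le r$ and $d(u,x_0)+d(x_0,v)>(1+\epsilon)r$, then both $u$ and $v$ are farther than $\epsilon r/2$ from $x_0$. This has probability at most $y^2$. On the other hand,
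$$\Pr[d(u,v)>r]\ge q(2r)(1-q(r))\ge q(2r)/2.$$
So if $\{x_0\}$ does not handle $r$, then $y>0$ and $q(2r)<2y^2/\epsilon\le y^{3/2}$.

Choose an integer $w=O(1)$ with $(1+\epsilon)^w\ge4/\epsilon$, and list every $w$-th unhandled threshold that is at least $8M/\epsilon^3$. Consecutive entries $r<r'$ satisfy $\epsilon r'/2\ge2r$, so their values satisfy $y'<y^{3/2}$. All these values lie in $[1/n,1/4]$, so the list has length $O(\log\log n)$.

Thus $O(\log\log n)$ hubs handle every threshold, and (2) holds for all $t\ge\epsilon M$. Let $\mathrm{top}_\ell$ denote the sum of the $\ell$ largest coordinates. We have
$$\mathrm{top}_\ell(d)=\int_0^\infty\min\Big\{\ell,\tfrac{n^2}{2}\Pr[d(u,v)>t]\Big\}\,dt,$$
and the same formula with $d_H$ is an upper bound on $\mathrm{top}_\ell(d_H)$. Since $\mathrm{top}_\ell(d)\ge\ell M$, we get
$$\mathrm{top}_\ell(d_H)\le(1+\epsilon)^2\big(\epsilon M\ell+(1+\epsilon)\,\mathrm{top}_\ell(d)\big)\le(1+O(\epsilon))\,\mathrm{top}_\ell(d)$$
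for every $\ell$. By Ky Fan's dominance theorem, an inequality between nonnegative vectors that holds for all $\mathrm{top}_\ell$ holds for all symmetric norms. ◀

**Proof that (ii) is tight.** Let $J\ge3$ and $Q=2^{4^J}$. For $j=1,\dots,J$, place $n_j=Q\,2^{-4^j}$ distinct points in $[10^j-1,10^j]$. The total is $n\le Q$.

Fix $2\le j<J$ and let $\ell=\binom{n_j}{2}\ge n_j^2/4$. The pairs with an endpoint beyond $10^j$ have total length at most
$$\sum_{i>j}Qn_i10^i\le20\cdot10^jQ^22^{-4^{j+1}}\le0.01\cdot\ell\cdot10^j.$$
So $\mathrm{top}_\ell(d)\le1.01\cdot\ell\cdot10^j$. If no hub lies in $(0.3\cdot10^j,\,1.7\cdot10^j)$, then the pairs inside the $j$-th block give $\mathrm{top}_\ell(d_H)\ge1.38\cdot\ell\cdot10^j>\frac43\mathrm{top}_\ell(d)$. These intervals are disjoint, so $J-2=\Omega(\log\log n)$ hubs are needed. ◀

### 3.2 Spanners

**▶ Lemma 10.** *For every $\delta\in(0,1]$, every cluster of $n$ points has a set $H$ of $O(\delta^{-K-1})$ hubs such that $d_H(u,v)\le(1+\epsilon)^2d(u,v)$ for all but $O(\delta n^2)$ pairs of distinct points.*

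**Proof.** Let $\rho(u)$ be the least radius for which the closed ball around $u$ in $C$ has at least $\delta n$ points. Scan the points by nondecreasing $\rho$, and make a point a hub if its ball is disjoint from the balls of the earlier hubs. This gives at most $1/\delta$ hubs, and each $u$ is within $2\rho(u)$ of one.

These hubs give stretch $1+\epsilon$ to every pair with $\min\{\rho(u),\rho(v)\}\le\epsilon\,d(u,v)/4$. At most $2\delta n^2$ pairs have $d(u,v)<\max\{\rho(u),\rho(v)\}$. For any other pair, let $t_j=(1+\epsilon)^j$ and choose $j\in\mathbb Z$ with $t_{j-1}<d(u,v)\le t_j$. Both $u$ and $v$ then belong to
$$C_j=\{x\in C:\ \epsilon t_j/8<\rho(x)\le t_j\}.$$

Each point lies in $O(1)$ of these sets, so $\sum_j|C_j|=O(n)$. The sets with $|C_j|\le\delta n$ therefore contain $O(\delta n^2)$ pairs in total. There are $O(1/\delta)$ larger sets, and we apply Lemma 9 to each with $r=t_j$. Apart from $\delta\sum_j|C_j|^2=O(\delta n^2)$ exceptions, the remaining pairs get $d_H(u,v)\le(1+\epsilon)t_j\le(1+\epsilon)^2d(u,v)$. ◀

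**Proof of Theorem 2(i).** The bound on hubs is Theorem 3(i) with $p=1$. For the spanner, apply Lemma 10 with $\delta=n^{-1/(K+2)}$. Join every point of $C$ to every hub, and join each exceptional pair directly. This uses $O(n^{2-1/(K+2)})$ edges. ◀

## 4 Classes Without the Funnel Property

An *$(\eta,m)$-obstruction of order $n\ge m$* is an $r$-biclique formed by two disjoint $n$-point sets $A,B$ that has no $m$-funnel of length $(1+\eta)r$.

**▶ Lemma 11.** *If $\mathcal M$ lacks the funnel property, then for some $\eta>0$ and $m\ge2$ its members contain $(\eta,m)$-obstructions of every order $n\ge m$.*

**Proof.** Take $\eta,m$ for which no value $f(\eta,m)$ works, and a biclique of order $2mn$ without the required funnel. A point occurring $m$ times on one side would be a funnel of length $r$. So $m\ge2$, and each side has at least $2n$ distinct points. Choose disjoint $A$ and $B$ among them. ◀

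**Owners.** Given an obstruction and $x\in X$, let $\alpha(x)$ and $\beta(x)$ be the $m$-th smallest distances from $x$ to $A$ and to $B$. Both functions are 1-Lipschitz, and
$$\alpha(x)+\beta(x)>(1+\eta)r\qquad\text{for all }x\in X.\tag{3}$$
Say that $a\in A$ *owns* $x$ if $d(a,x)<\alpha(x)$, and that $b\in B$ *owns* $x$ if $d(b,x)<\beta(x)$. Every point has fewer than $m$ owners on each side, and every point of $A\cup B$ owns itself. By (3), if $d(a,x)+d(x,b)\le(1+\eta)r$, then $a$ or $b$ owns $x$.

**Proof of Theorem 2(ii).** Take an obstruction of order $n$, and put $C=A\cup B$ and $\epsilon=\eta/8$. Since $\operatorname{diam}(C)\le2r$, we have $D(C)\le4n^2r$.

One hub gives a route of length at most $(1+\eta)r$ to fewer than $2mn$ pairs of $A\times B$. So if $|H|\le n/(4m)$, at least $n^2/2$ pairs have $d_H(a,b)-d(a,b)>\eta r$. Then $D_H(C)>(1+\epsilon)D(C)$.

Next, consider a Steiner $(1+\epsilon)$-spanner of $C$, and a path in it from $a\in A$ to $b\in B$ of length at most $(1+\eta)r$. Each vertex of the path is owned by $a$ or by $b$. Let $y$ be the first vertex after $a$ that is owned by $b$, and let $x$ be its predecessor. Then $a$ owns $x$. Charge $(a,b)$ to the edge $xy$. Each edge is charged fewer than $m^2$ times in each direction, so the spanner has at least $n^2/(2m^2)$ edges. ◀

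Three examples show the limits of Theorems 2 and 3.

**The exponent depends on the class.** The *cone* over a graph $G$ is the metric on $V(G)\cup\{z\}$ in which adjacent vertices are at distance 3, other vertices are at distance 4, and $z$ is at distance 2 from all vertices. Cones over graphs with no $K_{t,t}$ subgraph have no large obstructions. Indeed, $z$ is a funnel when $r\ge4$, and for $r<4$ an obstruction of order above $t$ contains a $K_{t,t}$.

For $\epsilon<1/3$, a spanner of $V(G)$ must contain every edge of $G$, and the standard probabilistic construction gives such graphs with $\Omega(n^{2-2/(t+1)})$ edges. So $c$ cannot be independent of the class. This also shows that Theorem 2 contains the qualitative form of the Kővári–Sós–Turán theorem [13].

**The diameter does not control the sum.** In the cone over $K_{n,n}$, every cluster of at least four points has diameter 4, which the hub $z$ preserves. Yet the two sides form a 3-biclique with no 2-funnel of length below 4. So this class needs $\Omega(n)$ hubs for the sum.

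**Hubs must be eligible as cluster points.** Take a set $V$ of $N$ points, with $N$ large. For every subset of size $\lceil N^{3/4}\rceil$, add a vertex joined to that subset by unit edges. An $n$-point cluster inside $V$ is served exactly by $O(\sqrt n)$ hubs: split it into $O(n^{1/4})$ parts of size at most $N^{3/4}/2$, and use one hub for every two parts. For $C=V$, a hub gives a route shorter than 4 to only $O(N^{3/2})$ pairs, so $\Omega(\sqrt N)$ hubs are needed for any fixed $\epsilon<1$. The dichotomy thus fails if clusters are restricted to a designated part of the space.

## 5 Doubling, Highway Dimension, and Minor-Free Metrics

**Proof of Theorem 5.** For the first statement, by Lemma 11 it suffices to rule out $(\eta,m)$-obstructions of large order $n$. We may assume that $\eta$ is small.

**Doubling metrics.** The set $A$ lies in a ball of radius $r$, so it is covered by a bounded number of balls of radius $\eta r/2$. For large $n$, one of them contains $m$ points of $A$. Its center is an $m$-funnel of length $(1+\eta)r$.

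**Highway dimension.** We use the following consequence of the definition in [8], which also follows from the earlier definition used in [16]. For every vertex $v$ and every $s>0$, there are $h(\eta)$ hubs that give stretch $1+\eta$ to each pair at distance more than $s$ having a shortest path inside the ball of radius $4s$ around $v$.

By the bipartite Ramsey theorem, pass to a large sub-biclique whose distances between the two sides either are all at most $r/4$, or all lie in $(\rho/2,\rho]$ for one $\rho\in\{r/2,r\}$. Fix a point $a_0$ on its first side. In the first case $a_0$ is a funnel. In the second case, all shortest paths between the two sides lie within distance $2\rho$ of $a_0$. Take $v=a_0$ and $s=\rho/2$, and colour each pair by a hub that serves it. A second application of Ramsey's theorem gives a funnel.

**Minor-free graphs.** Fix $t\ge2$. We show that a large obstruction in a positively weighted graph gives a $K_{t,t}$ minor, and hence a $K_t$ minor.

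Put $\lambda=\eta r$. Define $\phi_a(x)=\alpha(x)-d(a,x)$ for $a\in A$, and $\phi_b(x)=\beta(x)-d(b,x)$ for $b\in B$. These functions are 2-Lipschitz. Say that $z\in A\cup B$ *controls* $x$ if $\phi_z(x)>\lambda/2$. Fix a shortest path $P_{ab}$ for each $(a,b)\in A\times B$. By (3), each vertex of $P_{ab}$ is controlled by $a$ or by $b$. Since $\alpha$ is 1-Lipschitz, $\phi_a$ is nonincreasing along $P_{ab}$, so the vertices controlled by $a$ form a prefix.

Mark at most $4/\eta+1$ vertices of $P_{ab}$ so that each of its vertices is within $\lambda/4$ of a mark. A point that controls a vertex of $P_{ab}$ owns a mark. So there are at most $w=2m(4/\eta+1)$ such points.

Call $(a,b,z)$ a *conflict* if $z\notin\{a,b\}$ controls a vertex of $P_{ab}$. There are at most $wn^2$ conflicts. Choose uniformly random $t$-subsets $A'\subseteq A$ and $B'\subseteq B$. A given conflict lies inside $A'\cup B'$ with probability at most $(t/n)^3$. For $n>wt^3$, we can therefore fix a choice with no conflict.

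Let $U$ be the set of vertices on the paths $P_{ab}$ with $a\in A'$, $b\in B'$. Among these paths, a vertex controlled by $z\in A'\cup B'$ lies only on those with endpoint $z$. Let $U_a$ consist of the vertices of $U$ controlled by $a\in A'$. Let $U_b$ consist of those controlled by $b\in B'$ and by no point of $A'$. These $2t$ sets are disjoint, and each $P_{ab}$ is a prefix in $U_a$ followed by a suffix in $U_b$.

The vertex $a$ lies on paths to two different points of $B'$, so no point of $B'$ controls it. Hence $a\in U_a$, and likewise $b\in U_b$. So each $U_a$ is a union of prefixes starting at $a$, each $U_b$ is a union of suffixes ending at $b$, and $P_{ab}$ contains an edge between $U_a$ and $U_b$. This is a $K_{t,t}$ minor.

**The converse.** Suppose a connected graph has a $K_{n,n}$ minor. Give spanning trees of the branch sets total weight $0.1$. Give weight 1 to one edge between each two opposite branch sets, and weight 10 to all other edges. Picking one vertex from each branch set gives a $1.1$-biclique in which points on the same side are at distance at least 2. For $m=2$ we then have $\alpha(x),\beta(x)\ge1$ for every $x$, so this is a $(1/2,2)$-obstruction of order $n$. ◀
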